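# A Short Proof of Truthfulness for Two-Stage Mechanisms that Elicit Costly Probabilistic Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papakonstantinou, Rogers, Gerding and Jennings (2011) gave three two-stage mechanisms with which a centre can buy Gaussian estimates from risk-neutral agents whose costs are private. Their main result is that all three are incentive compatible and individually rational in expectation. It assumes convex, non-crossing costs and a strictly proper scoring rule whose expected score is increasing and strictly concave in the precision. For the third mechanism, which scores two or more agents against one another, the guarantee is a Nash equilibrium. This paper derives the result for all three mechanisms at once from a single chain of three inequalities. The chain shows that an agent cannot expect to be paid more than the best rejected bid in its group, evaluated at the precision it actually produces. This replaces the original stationary-point calculations and covers joint deviations in effort and in all reports. We also give a short proof that, for linear costs with independent uniform slopes, pre-selecting the agents from a single group minimises the centre's expected payment.

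*Key words:* Mechanism Design, Scoring Rules, Procurement Auctions, Peer Prediction

## 1. Introduction

The buyer of a forecast rarely knows what it cost to make, or how much care went into it. A self-interested supplier can therefore overstate its costs, economise on its measurements, and claim more precision than it has achieved. The buyer's position is weaker still if the quantity being estimated will never be observed.

Papakonstantinou et al. (2011), henceforth PRGJ, address these difficulties by following an auction with a strictly proper scoring rule, scaled according to the best losing bid. Their first mechanism hires one agent. The second hires several agents, each with a private limit on its precision. The third also dispenses with the outcome, and scores each agent against the fused estimates of the others. PRGJ analyse the mechanisms in turn, using two lemmas and nine theorems. For the last two mechanisms, the central step differentiates an agent's utility with respect to its announced precision, on which both scaling parameters depend.

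An example shows how this step can be avoided. Suppose that the best losing bid is $p$ per unit of precision, and that the centre uses the logarithmic rule and observes the outcome. An agent that announces precision $q$, but then produces and reports an estimate of precision $\theta$, expects to receive

$$pq\left(1+\log\frac{\theta}{q}\right)\;\le\;p\theta ,$$

with equality only when $q=\theta$. In effect, the agent is selling precision at a unit price $p$ that it cannot influence. If its unit cost is below $p$, it should sell as much as it can. If its unit cost is above $p$, it should stay out, and a truthful bid makes exactly this decision. We show that the same reasoning works for every admissible cost function and scoring rule, whether or not the outcome is observed.

In more detail, our contributions are as follows:

- We prove PRGJ's incentive compatibility and individual rationality results for all three mechanisms, under their assumptions, from one bound on the expected payment.
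- We make the comparison over whole strategies, so that an agent may deviate in its cost report, announced precision, effort and final estimate together.
- We recover PRGJ's formula for the expected payments, and shorten the proof of their result on pre-selection with uniformly distributed linear costs.

Section 2 sets out the model and Section 3 proves the payment bound. Section 4 describes the mechanisms and derives their properties. Section 5 discusses related work and the origin of the ideas used, and Section 6 concludes.

## 2. The Elicitation Problem

A centre wants an estimate of a real parameter $x_0$ with precision at least $\theta_0>0$, and can buy from $N\ge2$ risk-neutral agents. Each agent has a private cost function $c$ and a private maximum precision $\theta^c$. By paying $c(\theta)$, where $0<\theta\le\theta^c$, it observes $x\sim\mathcal N(x_0,1/\theta)$. The errors of different agents are independent. As in PRGJ, the agent's belief about $x_0$ is then $\mathcal N(x,1/\theta)$, which corresponds to a flat prior, and it evaluates payments under this belief. Its utility is its payment minus its cost, and is zero if it is not asked for an estimate.

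Reporting without measuring needs no separate treatment. It can be imitated, at arbitrarily small extra cost, by making a very imprecise measurement and ignoring it.

True and reported cost functions belong to a family $\mathcal C$ of differentiable, convex, strictly increasing functions on $[0,\infty)$. Following PRGJ, we assume that neither these functions nor their derivatives cross. That is, if $d$ is the difference of two distinct members of $\mathcal C$, then either $d,d'>0$ throughout $(0,\infty)$, or $d,d'<0$ throughout $(0,\infty)$. Cost reports and estimates are submitted privately.

## 3. Scaled Strictly Proper Scoring Rules

### 3.1. Background

A scoring rule awards $S(z;\widehat x,\widehat\theta)$ to the forecast $\mathcal N(\widehat x,1/\widehat\theta)$ when the value $z$ occurs. We assume the two properties on which PRGJ rely.

- **(S1) Strict propriety.** If $z\sim\mathcal N(x,1/\theta)$, then $\mathbb E\,S(z;\widehat x,\widehat\theta)$ is uniquely maximised at $(\widehat x,\widehat\theta)=(x,\theta)$. The maximum, $\overline S(\theta)$, depends only on $\theta$.
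- **(S2) Diminishing returns.** The derivative $\overline S'$ exists, and is positive and strictly decreasing.

The quadratic, spherical, logarithmic and $k$-power rules ($1<k<3$) are standard strictly proper rules (Selten, 1998; Gneiting and Raftery, 2007). Up to increasing affine transformations, their expected scores are $\theta^{1/2}$, $\theta^{1/4}$, $\log\theta$ and $\theta^{(k-1)/2}$, so all four qualify.

### 3.2. Bounding the Payment when Effort is Hidden

Suppose that an agent is scored against a *reference* $z$ of precision $\tau\in(0,\infty]$. By this we mean that $z-x_0\sim\mathcal N(0,1/\tau)$, independently of the agent's own error. The case $\tau=\infty$ is that of an observed outcome. Since variances add, the agent believes that $z\sim\mathcal N(x,1/h(\theta))$, where

$$h(\theta)=\left(\frac1\theta+\frac1\tau\right)^{-1}.$$

Put $G=\overline S\circ h$. As $h'(\theta)=(1+\theta/\tau)^{-2}$ is positive and non-increasing, (S2) shows that $G'=(\overline S'\circ h)\,h'$ is positive and strictly decreasing.

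Given a *price function* $s\in\mathcal C$ and a *target precision* $q>0$, the payment for the report $(\widehat x,\widehat\theta)$ is

$$P=\alpha\,S\big(z;\widehat x,h(\widehat\theta)\big)+\beta,
\qquad
\alpha=\frac{s'(q)}{G'(q)}>0,
\qquad
\beta=s(q)-\alpha\,G(q). \tag{1}$$

**Lemma 1.** *For an agent holding the estimate $(x,\theta)$, the truthful report uniquely maximises $\mathbb E P$. Moreover, $\mathbb EP\le s(\theta)$, with equality if and only if the report is truthful and $q=\theta$.*

*Proof.* By (S1), the concavity of $G$ and the convexity of $s$, in that order,

$$\mathbb EP\;\le\;s(q)+\alpha\big(G(\theta)-G(q)\big)\;\le\;s(q)+s'(q)(\theta-q)\;\le\;s(\theta). \tag{2}$$

Since $h$ is injective, the first inequality is tight exactly for the truthful report. Since $G$ is strictly concave, the second is tight exactly when $q=\theta$, and then so is the third. $\square$

The bound $s(\theta)$ involves neither $q$ nor $\tau$. This is what allows the three mechanisms to be treated together.

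## 4. Mechanisms for Unknown Costs, Limited Precisions and Unobserved Outcomes

### 4.1. The Mechanisms

PRGJ's mechanisms can be stated as follows.

**First Stage**

1. The centre forms disjoint groups of agents, independently of their types and reports, and may leave some agents out. Each group has its own size $n$ and quota $m$, with $1\le m<n$.
2. The members of each group report cost functions. These are ranked by their values at $\theta_0$, with ties broken in a fixed order.
3. The $m$ lowest bidders are pre-selected, and each receives the $(m+1)$th lowest report as its price function $s$. The others leave. We write $M$ for the total number pre-selected.

**Second Stage**

- **Mechanism 1 (unknown costs).** Every agent has $\theta^c\in[\theta_0,\infty]$, and there is one group, with $n=N$ and $m=1$. The winner is asked for an estimate and is paid according to (1), with $q=\theta_0$, $z=x_0$ and $\tau=\infty$.
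- **Mechanism 2 (limited precisions).** Maximum precisions are finite. The centre approaches the pre-selected agents in a uniformly random order, and each announces a maximum precision $q>0$. It stops when the announcements total at least $\theta_0$, or when no agent remains. Every agent approached is asked for an estimate and is paid according to (1), with its own $s$ and $q$, and with $z=x_0$ and $\tau=\infty$.
- **Mechanism 3 (unobserved outcome).** This is Mechanism 2, except that an agent's payment uses
$$\tau=\sum_j\widehat\theta_j,\qquad z=\frac1\tau\sum_j\widehat\theta_j\widehat x_j,$$
where $j$ ranges over the other agents asked.

Two details of Mechanism 3 should be made explicit. First, its payments are defined only if at least two agents are asked, as PRGJ assume in their Section 6.1. We therefore take $M\ge2$, and the centre does not stop before the second agent. Second, PRGJ write a sum of precisions in the argument of their modified score, but their Equations 40 and 43 define that score by adding variances. Equation (1) follows this definition.

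### 4.2. Economic Properties of the Mechanisms

We call a strategy *honest* if the agent reports its cost function and its estimate truthfully and, in addition:

- produces a precision of at least $\theta_0$, in Mechanism 1;
- announces and produces $\theta^c$, in Mechanisms 2 and 3.

**Theorem 1.** *Assume the model of Section 2, together with (S1) and (S2). Fix an agent. Let the others follow any strategies, subject in Mechanism 3 to their reporting the means and precisions of their estimates truthfully.*

1. *For every strategy of the agent there is an honest strategy, chosen without knowledge of the others' strategies, whose expected utility is non-negative and at least as large.*
2. *If the agent is asked for an estimate, then, whatever it has done so far, the truthful estimate is its unique best report.*
3. *In Mechanism 1, if the agent wins by reporting its true cost, then any optimal precision $\theta^*$ satisfies $\theta^*\ge\theta_0$. The inequality is strict if $s\ne c$ and $\theta^c>\theta_0$.*
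4. *In Mechanisms 2 and 3, if the agent is asked after reporting its true cost, and $s\ne c$, then $q=\theta=\theta^c$ is its unique best choice.*

*Thus truthful reporting is weakly dominant in Mechanisms 1 and 2, it is a Nash equilibrium in Mechanism 3, and all three mechanisms are individually rational in expectation.*

*Proof.* Fix the groups, the order of approach (drawn beforehand as an ordering of all $N$ agents), and the other agents' types and random choices. An agent in no group has nothing to decide. Otherwise, let $s$ be the $m$th lowest report among the other members of its group, and put $d=s-c$.

*The cost report only accepts or refuses $s$.* Every report with which the agent is pre-selected gives it the price function $s$, and produces the same winners with the same price functions. Every other report earns zero. Since $s$ and $c$ do not cross, the true report refuses only if $d\le0$, and accepts only if $d\ge0$ and $d'\ge0$.

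*Producing precision $\theta$ earns at most $d(\theta)$.* In each mechanism, $z$ is a reference of precision $\tau$. In Mechanism 3 this is because the others are truthful, so that $z-x_0=\sum_j\theta_j(x_j-x_0)/\tau$ is an independent centred Gaussian error of variance $1/\tau$. The announcement $q$ may affect who else is asked, and hence $\tau$, but Lemma 1 holds for every $\tau$. It gives part 2, and shows that an agent that is asked has

$$\text{expected utility}\;\le\;d(\theta), \tag{3}$$

with equality exactly when its estimate is truthful and $q=\theta$.

*Honesty is optimal.* If the true report refuses, then $d\le0$, and by (3) no strategy beats zero. If it accepts but the agent's turn never comes, then every strategy earns zero. In the remaining case the truthful agent is asked, and $d,d'\ge0$.

In Mechanisms 2 and 3, honesty then earns $d(\theta^c)$, which is at least $\max\{0,d(\theta)\}$ for every feasible $\theta$. This gives part 1. It also gives part 4, since $d$ is strictly increasing when $s\ne c$.

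In Mechanism 1, the best expected utility at precision $\theta$ is $U(\theta)=\alpha\overline S(\theta)+\beta-c(\theta)$. This function is strictly concave, and (1) gives

$$U(\theta_0)=d(\theta_0)\ge0,\qquad U'(\theta_0)=d'(\theta_0)\ge0,$$

with strict inequalities if $s\neq c$. Hence $U$ is strictly increasing on $(0,\theta_0]$, and part 3 follows. For part 1, let $\theta$ be the precision that the given strategy prescribes at price $s$, or $\theta_0$ if it prescribes none. The better of $\theta$ and $\theta_0$ is at least $\theta_0$, and earns at least $\max\{0,U(\theta)\}$. $\square$

For the four standard rules, an optimal $\theta^*$ in part 3 does exist, because $\overline S'(\theta)\to0$ as $\theta\to\infty$, while $c'(\theta)\ge c'(\theta_0)>0$ for $\theta\ge\theta_0$.

### 4.3. Analysis of Expected Payments and Pre-Selection

The equality case of Lemma 1 also determines what the centre pays.

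**Corollary 1.** *If all agents are honest in Mechanism 2 or 3, then each agent asked has expected payment $s(\theta^c)$. The same holds in the peer prediction variant of Mechanism 3, which takes each other asked agent's estimate as a reference and averages the resulting payments (1).*

*Proof.* By Lemma 1, each payment concerned has expectation $s(\theta^c)$, whatever the precision of its reference. $\square$

We next turn to the choice of groups, which is the subject of PRGJ's Theorem 8.

**Theorem 2.** *Consider Mechanism 2 with honest agents and linear costs, whose slopes are independent and uniform on a common interval. Let the maximum precisions be independent and identically distributed, with finite mean, and independent of the slopes. Then all groupings that pre-select $M$ agents reach $\theta_0$ with the same probability. Among them, the single group with $n=N$ and $m=M$ uniquely minimises the expected total payment.*

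*Proof.* List the pre-selected agents in their order of approach. Their maximum precisions are independent and identically distributed, and are independent of their price functions. Hence the probability of reaching $\theta_0$ and the expected total precision bought, $w>0$, depend on the grouping only through $M$.

Let $T$ be the sum of the slopes of the $M$ price functions. As the order is uniformly random, each position has expected price slope $\mathbb ET/M$. By Corollary 1 and independence, the expected total payment is $w\,\mathbb ET/M$, so it suffices to minimise $\mathbb ET$.

After an increasing affine transformation, the slopes are uniform on $[0,1]$. The $i$th smallest of $n$ such variables has mean $i/(n+1)$. A group therefore contributes

$$m\cdot\frac{m+1}{n+1}\;=\;2\sum_{i=1}^m\frac{i}{n+1} \tag{4}$$

to $\mathbb ET$. Summing over the groups, $\mathbb ET$ is twice the expected sum of the pre-selected agents' own slopes. That sum is smallest when the $M$ cheapest agents are chosen, as they always are by the single group.

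In any other grouping, take one group. Some agent outside it is not pre-selected, and with positive probability all its members are dearer than all outsiders. The $M$ cheapest agents are then not chosen, so $\mathbb ET$ is strictly larger. $\square$

### 4.4. Discussion

Table 1 shows where the original results are recovered. PRGJ's discussion of crossing costs and their comparisons of particular scoring rules are separate matters, which we do not revisit.

**Table 1: Correspondence with the results of PRGJ.**

| Property | PRGJ | This paper |
|---|---|---|
| Truthful costs, individual rationality | Theorems 1, 3, 6, 7; Section 6.3 | Theorem 1, part 1 |
| Truthful estimates | Theorems 2, 9 | Theorem 1, part 2 |
| Required precision is produced | Lemma 2, Theorem 4 | Theorem 1, part 3 |
| Maximum precision is announced and produced | Theorems 5, 10 | Theorem 1, parts 1 and 4 |
| Equal expected payments | Section 6.5 | Corollary 1 |
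| A single group is optimal | Theorem 8 | Theorem 2 |

The main saving is in PRGJ's Theorems 5 and 10. Their proofs set $\widehat\theta=q$ and differentiate the utility with respect to $q$, which means differentiating the ratio $s'(q)/G'(q)$. They find a stationary point and, in Theorem 5, check a second derivative there. Chain (2) replaces both calculations. It needs no second derivatives, gives a global maximum, leaves $\widehat\theta$ free, and is unaffected by the dependence of $\tau$ on $q$. Similarly, identity (4) replaces a polynomial inequality in four variables and handles any number of groups directly.

PRGJ remark that truthful cost reporting remains dominant in Mechanism 3. This must be read as in Theorem 1: the other agents may announce any costs and maximum precisions, but their final estimates must be truthful. Without this proviso the claim is false. To see this, note that with the logarithmic rule and $\widehat\theta=q$, payment (1) becomes

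$$P=s(q)+q^2s'(q)\left(\frac1q+\frac1\tau-(z-\widehat x)^2\right).$$

Take one group of three agents with quota 2, costs $\theta$, $2\theta$ and $3\theta$, and maximum precisions 1. Suppose that the first two bid truthfully, and that the first produces an estimate of precision 1 but reports its precision as $1/2$. The third agent earns zero by bidding truthfully. By bidding $\theta/2$, it is pre-selected together with the first, at price $s(\theta)=2\theta$. With $q=\theta=1$, it then expects $2+2(1+2-2)=4$ at a cost of 3.

## 5. Related Work

The mechanisms, and the results reproved here, are due to PRGJ, with earlier versions in Papakonstantinou et al. (2008, 2009). We know of no later proof of these results. The two tangent inequalities in (2) also appear inside PRGJ's proof of their Lemma 1, for $q=\theta_0$ and an observed outcome. There they serve to show that an agent dearer than the price function makes a loss. Our observation is that, with $q$ and $\tau$ left free and the equality case retained, they also settle the announcement and the effort in the other two mechanisms.

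The remaining ingredients are classical. The view of a bid as accepting or refusing a price set by others comes from the auction of Vickrey (1961). Scoring rules were scaled to induce effort by Clemen (2002) and by Miller et al. (2005), who also introduced peer prediction. Osband (1989) studied contracts for forecasters with private costs. Chain (2) is an instance of the link between proper scoring rules and tangents to convex functions (Savage, 1971; Gneiting and Raftery, 2007), and parallels the menus of linear contracts of Laffont and Tirole (1986). Identity (4) is the uniform case of Myerson's (1981) equality between expected payments and expected virtual costs.

The closest later argument is that of Braverman and Oshri (2014). They auction a scoring-rule contract whose expected payment follows the principal's convex value function, and then apply the second-price argument. Our proof has the same overall shape. However, their mechanism is a different one, which hires a single expert to forecast a categorical event that is later observed.

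Other work changes what the centre knows. Cai et al. (2015) pay workers by comparison with an estimate built from the others' data, but assume that the relation between effort and accuracy is known. Hu et al. (2026) allow both cost and data quality to be private, with quality fixed in advance, and obtain approximate truthfulness from a statistical test.

## 6. Conclusions and Future Work

Under PRGJ's assumptions, the incentive properties of all three mechanisms follow from one fact: an agent's expected payment is at most its price function evaluated at the precision it really produces. Equality requires a truthful estimate that meets the target. Given this, the first stage is an ordinary Vickrey auction and the second is a sale at a fixed price schedule.

Lemma 1 does not use the non-crossing assumption, which is needed only for ranking the bids and identifying the best precision. It may therefore be a useful starting point for mechanisms that admit crossing costs. A second direction is collusion in Mechanism 3, since the example in Section 4.4 shows that one agent's misreport can raise another's payment.
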